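# Deciding when two causal graphs have the same valid adjustment sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a causal directed acyclic graph (DAG) is uncertain, one needs to know which changes to it preserve the valid adjustment sets. Hu and van der Pas gave a sufficient condition for the case where one node moves in a topological ordering and no edge on a treatment–outcome path is reversed. We give a necessary and sufficient condition for any two DAGs on the same nodes, and a sharper edge-by-edge version for one-node moves. We derive a polynomial-time sufficient test that strictly extends their condition. We then determine the cost of an exact answer. For $n$ nodes it takes time $2^{O(w)}n$ at treewidth $w$, and time $2^{O(k)}n^{O(1)}$ when the skeleton is fixed and $k$ nodes are centres of v-structures. In general the problem is coNP-complete, even for reversing the edge at a leaf of a DAG of maximum degree three. Both exponents are of optimal order under the Exponential Time Hypothesis.

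## 1 Introduction

An adjustment set for the effect of a treatment $x$ on an outcome $y$ is chosen from a DAG that may be wrong. Hu and van der Pas (2025) account for this by sampling DAGs with a fixed skeleton, moving one node at a time in a topological ordering. There are exponentially many candidate sets, so it matters which moves leave all their validity indicators unchanged. Our aim is to identify these moves exactly and to find out how quickly they can be recognized.

**Related work for a single DAG.** Shpitser et al. (2010) characterized valid adjustment sets, and van der Zander et al. (2019) showed how to test and construct them in linear time. Henckel et al. (2022) identified the optimal set. Witte et al. (2020) showed that forbidden nodes can be projected out without changing validity.

**Related work for several DAGs.** Let $\operatorname{rch}$ be the set of nodes on paths between $x$ and $y$, and $\operatorname{clr}$ the set of colliders on those paths. The main invariance result of Hu and van der Pas (2025, Proposition 3.1) says that a one-node move preserves the valid sets if it preserves

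- the subgraph induced on $\operatorname{rch}$, and hence $\operatorname{clr}$;
- the forbidden set;
- the descendants of every node in $\operatorname{clr}$.

This condition is not necessary. Take $x\to y$, two common parents $a,b$ of $x$ and $y$, and $a\to z\leftarrow b$. Moving $z$ to the front reverses two edges inside $\operatorname{rch}$ and changes the Markov equivalence class. The valid sets remain $\{a,b\}$ and $\{a,b,z\}$.

More is known inside one Markov equivalence class. Guo et al. (2023) characterize agreement on the causal effect through the optimal set. The results of Ahn et al. (2026, Appendix C.7) imply that two members of a class share all their valid sets or none. Across classes, Henckel et al. (2024) and Taeb et al. (2025) examine whether particular chosen sets stay valid. We know of no earlier exact criterion or complexity classification for the whole family of valid sets.

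**Contribution.** Theorem 3.1 replaces the sufficient condition above by a necessary and sufficient one. It allows any number of edge reversals, additions and deletions. Proposition 3.2 is a polynomial-time test that accepts every pair covered by Hu and van der Pas, and every Markov equivalent pair with the same valid sets. Theorems 4.2 and 4.4 give an exact algorithm and matching lower bounds. Unless P = NP, no exact criterion can be checked in polynomial time on all graphs.

**Assumptions.** There is one treatment and one outcome. No DAG contains the edge $y\to x$, since that edge makes every set invalid. We assume a common skeleton only where stated.

Section 3 develops the graphical theory, and Section 4 treats computation.

## 2 Preliminaries

### 2.1 Definitions

All input DAGs have node set $V$, with $|V|=n$. We write $\operatorname{pa},\operatorname{ch},\operatorname{an},\operatorname{de}$ for parents, children, ancestors and descendants. Each node is its own ancestor and descendant. A *v-structure* is a triple $u\to c\leftarrow v$ with $u,v$ non-adjacent, and $c$ is its *centre*. Two DAGs have the same d-separations, or are *Markov equivalent*, exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990).

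A *one-node move* repositions one node in a topological ordering and orients the skeleton by the new ordering.

Let $\operatorname{cn}$ be the set of nodes other than $x$ on directed paths from $x$ to $y$ in $G$. Put
$$\operatorname{forb}=\operatorname{de}(\operatorname{cn})\cup\{x\},\qquad O=\operatorname{pa}(\operatorname{cn})\setminus\operatorname{forb}.$$
Let $G^{pd}$ be $G$ without the edges from $x$ to $\operatorname{cn}$. A set $A\subseteq V\setminus\{x,y\}$ is *valid* if it avoids $\operatorname{forb}$ and d-separates $x$ and $y$ in $G^{pd}$ (van der Zander et al., 2019). We write $\operatorname{Val}(G)$ for the family of valid sets.

The *moral graph* of a DAG joins two nodes if they are adjacent or have a common child. A set $A$ d-separates $u$ and $v$ if and only if it separates them in the moral graph of the subgraph induced on $\operatorname{an}(A\cup\{u,v\})$ (Lauritzen et al., 1990).

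### 2.2 Reduced graphs and routes

**Definition 2.1.** Let
$$F=\begin{cases}\operatorname{forb}\setminus\{x,y\}&\text{if }x\in\operatorname{an}(y),\\ \operatorname{de}(\operatorname{ch}(x)\cap\operatorname{ch}(y))&\text{otherwise,}\end{cases}\qquad W=V\setminus(F\cup\{x,y\}).$$
The *reduced DAG* $H$ is obtained from $G$ by deleting $F$ and any edge $x\to y$, and adding $o\to y$ for each $o\in O$. For $I\subseteq W$, put $\operatorname{An}(I)=\operatorname{an}_H(I\cup\{x,y\})$ and let $M(I)$ be the moral graph of $H[\operatorname{An}(I)]$.

If $x\in\operatorname{an}(y)$, then $y$ is a sink of $H$ with parent set $O$. Otherwise $H=G-F$. In both cases $x$ and $y$ are non-adjacent in $H$ and have no common child there. Also, $I\subseteq J$ implies $M(I)\subseteq M(J)$. Primes denote the corresponding objects for a second DAG $G'$.

The next lemma is essentially Proposition 8 of Witte et al. (2020).

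**Lemma 2.2.** A set $A$ is valid if and only if $A\subseteq W$ and $A$ separates $x$ from $y$ in $M(A)$. In particular, $W$ is the largest valid set.

*Proof.* Suppose $x\notin\operatorname{an}(y)$, so that $G^{pd}=G$. If $A$ meets $F$, moralization joins $x$ and $y$. Otherwise the relevant moral graph is $M(A)$.

Suppose $x\in\operatorname{an}(y)$. Avoiding $\operatorname{forb}$ then means $A\subseteq W$. Let $M^*$ be the moral graph of the ancestors of $A\cup\{x,y\}$ in $G^{pd}$. In $M^*$ the set $\operatorname{cn}$ is connected and has neighbourhood $O$. In $M(A)$ the node $y$ has neighbourhood $O$. The graphs $M^*-\operatorname{cn}$ and $M(A)-y$ differ only in edges inside $O$. So in either graph, separation fails exactly when some path avoiding $A$ runs from $x$ to $O$ and meets $O$ only at its end. These paths are the same in both graphs.

Finally, $W$ is valid because $x$ and $y$ are non-adjacent in $M(W)$. ∎

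A pair $(I,U)$ of disjoint subsets of $W$ is an *obstruction* if no valid set contains $I$ and avoids $U$. The following is a form of Lemma 1 of van der Zander et al. (2019).

**Lemma 2.3.** The pair $(I,U)$ is an obstruction if and only if $M(I)$ has an $x$–$y$ path with interior in $U$. If it is not an obstruction, then $\operatorname{An}(I)\setminus(U\cup\{x,y\})$ is valid.

*Proof.* Such a path persists in $M(A)$ for all $I\subseteq A\subseteq W$, so $A$ is invalid if it avoids $U$. If there is no such path, take $A=\operatorname{An}(I)\setminus(U\cup\{x,y\})$. Then $M(A)=M(I)$, and all nodes of $M(A)-A$ lie in $U\cup\{x,y\}$. Hence $A$ is valid. ∎

**Definition 2.4.** A *route* is a pair $(I,\pi)$, where $I\subseteq W$ and $\pi$ is a chordless $x$–$y$ path of $M(I)$ that avoids $I$. It is *irreducible* if there is no route $(J,\pi)$ with $J\subsetneq I$. Its *trace* is $(I,U)$, where $U$ is the set of interior nodes of $\pi$.

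Traces of irreducible routes are the prime implicants of invalidity, viewed as a Boolean function on subsets of $W$. They play a role similar to that of minimal collider paths in Markov equivalence (Zhao et al., 2005).

**Lemma 2.5.** The obstructions that are minimal under componentwise inclusion are exactly the traces of irreducible routes. Hence $A\subseteq W$ is invalid if and only if it contains $I$ and avoids $\pi$ for some irreducible route $(I,\pi)$.

*Proof.* Let $(I,U)$ be a minimal obstruction and take a shortest path $\pi$ as in Lemma 2.3. It is chordless. By minimality its interior is all of $U$, and $(I,\pi)$ is irreducible.

Conversely, let $(I,\pi)$ be irreducible with trace $(I,U)$, and let $(J,U_0)$ be an obstruction contained in it. Then $M(J)\subseteq M(I)$ has an $x$–$y$ path with interior in $U_0$. Since $\pi$ is chordless, that path is $\pi$. Thus $U_0=U$ and $J=I$.

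The last claim follows because $A$ is invalid exactly when $(A,W\setminus A)$ is an obstruction. ∎

Given a route $(I,\pi)$, insert a common child from $\operatorname{An}(I)$ into each edge of $\pi$ whose ends are non-adjacent in $H$. The inserted nodes are distinct and lie off $\pi$, since otherwise three nodes of $\pi$ would form a triangle in $M(I)$. The result is an $x$–$y$ path of $H$, which we call a *lift* of the route.

## 3 Adjustment sets under a change of graph

### 3.1 Insignificant changes

Part (a) of the theorem follows quickly from the preceding lemmas. Part (b) says more: a one-node move cannot destroy a route and compensate by creating another.

**Theorem 3.1.** Let $G$ and $G'$ be DAGs on $V$.

(a) $\operatorname{Val}(G)=\operatorname{Val}(G')$ if and only if $W=W'$ and the irreducible routes of $G$ and $G'$ have the same traces.

(b) If $G'$ arises from $G$ by a one-node move, the following are equivalent.

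1. $\operatorname{Val}(G)=\operatorname{Val}(G')$.
2. $W=W'$, and $G$ and $G'$ have the same irreducible routes.
3. $W=W'$, and for every $I\subseteq W$, an edge that belongs to only one of $M(I)$ and $M'(I)$ lies on no chordless $x$–$y$ path of that graph avoiding $I$.

*Proof.* (a) The family $\operatorname{Val}(G)$ determines its largest member $W$ and the obstructions. By Lemma 2.5 it therefore determines the traces. By the same lemma, $W$ and the traces determine $\operatorname{Val}(G)$.

(b) Statement 2 implies 1 by (a). Under statement 3, the trace of a route of either graph is an obstruction of the other, so 1 follows from Lemma 2.5.

Now assume 1, so that $W=W'$ and $F=F'$. We show that $G$ and $G'$ have the same routes, which gives both 2 and 3. Let $z$ be the moved node. After exchanging the graphs if necessary, $z$ moves to a later position. Thus $G'$ arises by reversing some edges out of $z$.

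*Step 1. There is a node $t$ such that $H-t=H'-t$ and one of $\operatorname{pa}_H(t)$, $\operatorname{pa}_{H'}(t)$ contains the other.*

Let $C$ be the set of ancestors of $y$ in $G[F\cup\{y\}]$. It equals $\operatorname{cn}$ if $x\in\operatorname{an}(y)$, and $\{y\}$ otherwise. In both cases, and likewise for $G'$:

- no edge leads from $F$ to $W\cup\{x\}$;
- $H-y=G[W\cup\{x\}]$ and $\operatorname{ch}_H(y)=\operatorname{ch}_G(y)\cap W$;
- $\operatorname{pa}_H(y)$ consists of the nodes of $W$ with a $G$-child in $C$.

Suppose $z\in W\cup\{x\}$. Then $C=C'$, so $H-z=H'-z$. Moreover $\operatorname{pa}_H(z)=\operatorname{pa}_G(z)\subseteq\operatorname{pa}_{G'}(z)=\operatorname{pa}_{H'}(z)$. Take $t=z$.

Suppose $z\in F\cup\{y\}$. Then $H-y=H'-y$, and we take $t=y$. If $z\in C'$, then $C\subseteq C'$, because a directed path to $y$ in $G$ either avoids $z$ and survives, or survives as far as $z$. No edge from $W$ into $C$ is reversed, so $\operatorname{pa}_H(y)\subseteq\operatorname{pa}_{H'}(y)$. If $z\notin C'$, the edges of $G'$ inside $C'$ and from $W$ into $C'$ avoid $z$. They are therefore edges of $G$, and $\operatorname{pa}_{H'}(y)\subseteq\operatorname{pa}_H(y)$.

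*Step 2. For each $I\subseteq W$, one of $M(I)-t$ and $M'(I)-t$ contains the other.*

Put $L=H-t=H'-t$. Let $D=\operatorname{pa}_H(t)$ if $t\in\operatorname{An}(I)$, and $D=\emptyset$ otherwise. Then
$$\operatorname{An}(I)\setminus\{t\}=\operatorname{an}_L\big(((I\cup\{x,y\})\setminus\{t\})\cup D\big).$$
The graph $M(I)-t$ is the moral graph of the subgraph of $L$ induced on this set, with $D$ made into a clique. This description is increasing in $D$. By Step 1, one of $D,D'$ contains the other.

*Step 3. The routes coincide.*

Let $(I,\pi)$ be a route of $G$ with trace $(I,U)$. Then $(I,U)$ is an obstruction, and no $(I,U_0)$ with $U_0\subsetneq U$ is one. By statement 1 the same holds in $G'$. So $M'(I)$ has a chordless $x$–$y$ path $\pi'$ with interior exactly $U$.

Both paths are induced subgraphs on the same nodes. By Step 2, one of $\pi-t$ and $\pi'-t$ contains the other. They have equally many edges, so they are equal. If $t$ is off the paths, this gives $\pi=\pi'$. If $t$ is an endpoint, the order of the other nodes is read from the other endpoint. If $t$ is interior, it must join the far ends of the segments starting at $x$ and $y$. In every case $\pi=\pi'$. The same argument applies to a route of $G'$. ∎

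**Example 3.1.** In the example of the introduction, the only paths occurring in routes are $x-a-y$ and $x-b-y$, both before and after the move. Statement 3 therefore holds.

**Example 3.2.** Part (b) fails for general pairs. The DAGs $x\leftarrow a\leftarrow b\to y$ and $x\leftarrow b\leftarrow a\to y$ both have the valid sets $\{a\},\{b\},\{a,b\}$. Their routes have the same trace but visit $a,b$ in different orders.

### 3.2 A local test

Say that $G'$ *covers* $G$ if $W=W'$ and the following hold whenever $u,c,v$ are consecutive on some $x$–$y$ path of $H$.

(i) The node $c$ is adjacent to $u$ and $v$ in $H'$.

(ii) If $u,v$ are non-adjacent in $H$ and $c$ is a non-collider on this triple in $H$, then it is a non-collider on it in $H'$.

(iii) If $u\to c\leftarrow v$ is a v-structure of $H$, then $\operatorname{de}_H(c)\subseteq\operatorname{de}_{H'}(\operatorname{ch}_{H'}(u)\cap\operatorname{ch}_{H'}(v))$.

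**Proposition 3.2.** If $G'$ covers $G$, then $\operatorname{Val}(G')\subseteq\operatorname{Val}(G)$. Hence DAGs that cover each other have the same valid sets. Covering can be tested in polynomial time.

*Proof.* Let $(I,\pi)$ be a route of $G$. By Lemmas 2.3 and 2.5 it suffices to show that $\pi$ is a path of $M'(I)$.

Take a lift. Each inserted node has a descendant in $I\cup\{x,y\}$. By (iii) it can be replaced by a node of $\operatorname{An}'(I)$ that is a common child, in $H'$, of the same two nodes. By (i) the result is a walk in $H'$.

No interior node of $\pi$ is a collider at its position on this walk. This is clear next to an inserted node. Otherwise its two neighbours on the walk are its neighbours on $\pi$. They are non-adjacent in $M(I)$, so (ii) applies. Following the walk along outgoing edges from such a node therefore leads to $x$, $y$ or an inserted node. Thus all nodes of $\pi$ lie in $\operatorname{An}'(I)$, and $\pi$ is a path of $M'(I)$.

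Finally, let $u,v$ be neighbours of $c\notin\{x,y\}$. The triple $u,c,v$ occurs on an $x$–$y$ path exactly when $H-c$ has two disjoint paths from $\{u,v\}$ to $\{x,y\}$. This is a maximum-flow problem. ∎

**Corollary 3.3.** The DAGs $G$ and $G'$ cover each other if

(a) they satisfy the hypotheses of Proposition 3.1 of Hu and van der Pas; or

(b) they are Markov equivalent and $W=W'$.

*Proof.* (a) Directed $x$–$y$ paths lie in $\operatorname{rch}$, so $\operatorname{cn}=\operatorname{cn}'$. Common children of $x,y$ lie in $\operatorname{clr}$, so $W=W'$ in both cases of Definition 2.1. The set $O$ consists of the skeleton neighbours of $\operatorname{cn}$ in $W$, so $O=O'$.

An $x$–$y$ path of $H$ is a path of $G$, after replacing its last edge by a directed path through $\operatorname{cn}$ if $\operatorname{cn}\ne\emptyset$. It therefore occurs with the same orientation in $H'$, and each of its colliders $c$ lies in $\operatorname{clr}$. This gives (i) and (ii). The set $\operatorname{de}_H(c)$ is $\operatorname{de}_G(c)\setminus F$, with $y$ removed if $\operatorname{cn}\neq\emptyset$ and $\operatorname{de}_G(c)\cap O=\emptyset$. Hence $\operatorname{de}_H(c)=\operatorname{de}_{H'}(c)$, which gives (iii).

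(b) We have $x\in\operatorname{an}(y)$ exactly when $W$ fails to d-separate $x,y$ in $G$. So both DAGs fall under the same case of Definition 2.1. If $x\notin\operatorname{an}(y)$, then $H=G-F$ and $H'=G'-F$. Otherwise, moralization shows that $O$ consists of the $v\in W$ that are not d-separated from $y$ by $(W\cup\{x\})\setminus\{v\}$ in $G$. Hence $O=O'$. In both cases $H$ and $H'$ have the same skeleton and v-structures, which gives (i) and (ii).

For non-adjacent $u,v$, a node $d\notin\{u,v\}$ lies in $\operatorname{de}(\operatorname{ch}(u)\cap\operatorname{ch}(v))$ exactly when no set containing $d$ d-separates them. Indeed, conditioning on such a descendant joins $u,v$ in the moral graph, and for any other $d$ the set $\operatorname{an}(\{u,v,d\})\setminus\{u,v\}$ separates them. So this descendant set is the same in $H$ and $H'$, which gives (iii). ∎

The extension is strict. For example, (b) covers the move from $x\leftarrow a\leftarrow b\to y$ to $x\leftarrow a\to b\to y$, which reverses an edge inside $\operatorname{rch}$.

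### 3.3 Targeted adjustment sets

Often only subsets of a given set $R$ matter, for instance because the other variables are unmeasured. Hu and van der Pas (2025, Lemma 3.3) give one choice of $R$ on which validity is preserved. Routes give an exact answer for every choice.

**Proposition 3.4.** Let $R\subseteq W\cap W'$. Every subset of $R$ that is valid in $G$ is valid in $G'$ if and only if, for each irreducible route $(I,\pi)$ of $G'$ with $I\subseteq R$, the set
$$A_{I,\pi}=(R\cap\operatorname{An}(I))\setminus V(\pi)$$
is invalid in $G$. Here $\operatorname{An}$ is computed in $H$, and $V(\pi)$ is the node set of $\pi$.

*Proof.* Each $A_{I,\pi}$ is invalid in $G'$ by Lemma 2.5, which proves necessity. Conversely, let $A\subseteq R$ be valid in $G$ and invalid in $G'$. Choose an irreducible route $(I,\pi)$ of $G'$ with $I\subseteq A$ and $A\cap V(\pi)=\emptyset$. Put $U=W\setminus(R\setminus V(\pi))$. The set $A$ shows that $(I,U)$ is not an obstruction of $G$. By Lemma 2.3, $A_{I,\pi}$ is valid in $G$. ∎

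## 4 Algorithmic considerations

### 4.1 The graphical parameter

There can be exponentially many routes, so the algorithm searches them implicitly.

A *tree decomposition* of a graph is a tree of node sets, called bags. Every node and edge lies in some bag, and the bags containing a given node form a subtree. The *treewidth* is the least possible maximum bag size, minus one.

Let $Z$ be the set of centres of v-structures in $G$ or $G'$. A *$k$-decomposition* is a tree decomposition of the union of the two skeletons in which each bag is given as the union of

- at most $k$ arbitrary nodes, and
- a possibly empty set $K$ that avoids $Z$ and is a clique in both skeletons.

Bags may thus be large even when $k$ is small.

### 4.2 Algorithm

Suppose $W=W'$ and put $Z^+=Z\cup\{y\}$. Every centre of a v-structure in $H$ or $H'$ lies in $Z^+$. We first express the existence of a distinguishing set by local conditions.

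**Lemma 4.1.** Some set is valid in $G$ and invalid in $G'$ if and only if there are subsets $S,S',X,Y$ of $W\cup\{x,y\}$ and a set $E$ of edges of $H'$ with the following properties, where $U=X\cup Y$.

1. $x\in X\cap S$, $y\in Y\cap S$, $X\cap Y=\emptyset$ and $U\subseteq S'$. The set $S$ is closed under parents in $H$, and $S'$ is closed under parents in $H'$.
2. Each node of $S'$ lies in $(S\setminus U)\cup\{x,y\}$ or has an $H'$-child in $S'$.
3. No edge of $H$ joins $X\cap S$ and $Y\cap S$.
4. No node of $S\cap Z^+$ has $H$-parents in both $X$ and $Y$.
5. Each edge of $E$ has its tail in $U$ and its head in $S'\cap(U\cup Z^+)$.
6. The nodes of odd degree in $E$ are exactly $x$ and $y$.
7. No three nodes of $U$ are pairwise adjacent in $H'$.

In that case $A=S\setminus U$ is such a set.

*Proof.* Assume the conditions and put $A=S\setminus U$. Then $\operatorname{An}(A)\subseteq S$, so the nodes of $M(A)-A$ lie in $U\cap S$. By 3 and 4, no edge of this graph joins $X$ and $Y$. Hence $A$ is valid in $G$.

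By 2 and acyclicity, $S'\subseteq\operatorname{An}'(A)$. By 6, $E$ contains an $x$–$y$ path. By 5, its nodes lie in $S'$ and its non-colliders lie in $U$. Skipping its colliders gives a path of $M'(A)$ that avoids $A$. Hence $A$ is invalid in $G'$.

Conversely, let $A_0$ be valid in $G$ and invalid in $G'$. Take a shortest $x$–$y$ path $\pi$ in $M'(A_0)-A_0$, and let $E$ be the edge set of a lift of $(A_0,\pi)$. Put $U=V(\pi)$, $S=\operatorname{An}(A_0)$ and $S'=\operatorname{An}'(A_0)$. Let $X$ be the part of $U$ in the component of $x$ in $M(A_0)-A_0$, and put $Y=U\setminus X$.

Validity in $G$ gives $y\in Y$, so 1 holds. Condition 2 holds since $A_0\subseteq S\setminus U$. A violation of 3 or 4 would give an edge leaving the component of $x$. Conditions 5 and 6 hold for every lift, and 7 holds because $\pi$ is chordless. ∎

**Algorithm 1.** *Input:* $G$, $G'$ and a $k$-decomposition.

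1. Compute $W,W',H,H'$. If $W\not\subseteq W'$, return $W$. If $W'\not\subseteq W$, return $W'$.
2. Solve the conditions of Lemma 4.1 by the dynamic program below, for $(G,G')$ and for $(G',G)$.
3. Return $S\setminus U$ if either has a solution. Otherwise report that the valid sets coincide.

### 4.3 Upper and lower complexity bounds

**Theorem 4.2.** Given a $k$-decomposition with $N$ bags of size at most $b$, Algorithm 1 runs in time $2^{O(k)}b^{O(1)}N$. It decides whether $\operatorname{Val}(G)=\operatorname{Val}(G')$, and if not, returns a set valid in exactly one of the graphs.

*Proof.* Correctness follows from Lemmas 2.2 and 4.1 once we describe the dynamic program.

Delete $F$ from all bags, add $x,y$ to every bag, and remove $x,y$ from each clique part $K$. This gives a tree decomposition of the union of the skeletons of $H$ and $H'$. Each bag has at most $k+2$ nodes outside $K$, and $K$ avoids $Z^+$. Root the tree and make it binary by duplicating bags, which leaves $O(N)$ bags. Assign each edge of $H'$ to one bag containing it.

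For a bag $B$, let $V_B$ be the union of the bags in its subtree. A *partial solution* chooses $S,S',X,Y$ on $V_B$ and chooses $E$ among the edges assigned to the subtree. It must satisfy 1, 3, 5 and 7 within $V_B$, and 2, 4 and 6 at every node of $V_B\setminus B$. Its *record* lists, for each node of $B$:

- its membership in $S,S',X,Y$ and the parity of its degree in $E$;
- whether it still fails condition 2 within $V_B$;
- if it is in $Z^+$, whether it has an $H$-parent in $X\cap V_B$, and whether it has one in $Y\cap V_B$.

Each node outside $K$ contributes a bounded number of bits. Both DAGs order $K$ totally, so $S\cap K$ and $S'\cap K$ are initial segments of the respective orders. At most two nodes of $K$ lie in $U$, by 7. Only these can have odd degree, by 5. Only the last node of $S'\cap K$ can still fail 2. There are therefore $2^{O(k)}b^{O(1)}$ possible records.

We compute the attainable records from the leaves upward. At $B$, try every membership pattern of the form just described that satisfies 1, 3 and 7 on $B$, together with every choice of child records agreeing with it. Add the parities, and combine the other entries with the information from the edges inside $B$. Check 2, 4 and 6 at each node that lies in a child bag but not in $B$. All neighbours and incident edges of such a node are in that child's subtree, so the child's record suffices. Then process the edges assigned to $B$ one at a time, including or excluding each subject to 5 and discarding duplicate records.

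Distinct child subtrees meet only inside $B$, and every edge or triangle within $V_B$ lies in a bag of the subtree. So this procedure produces exactly the records of partial solutions. At the root we check 2, 4 and 6 at the remaining nodes, and back-pointers recover a solution. The work per bag is polynomial in $b$ and in the bound on the number of records. ∎

**Corollary 4.3.** Equality of $\operatorname{Val}(G)$ and $\operatorname{Val}(G')$ can be decided

(a) in time $2^{O(w)}n$ if the union of the skeletons has treewidth $w$;

(b) in time $2^{O(|Z|)}n^{O(1)}$ if the skeletons are equal.

*Proof.* For (a), a tree decomposition with $O(n)$ bags of size at most $5w+5$ can be found in time $2^{O(w)}n$ (Bodlaender et al., 2016). Take every $K$ empty. For (b), $G-Z$ has no v-structure, so its skeleton is chordal. Take a tree decomposition of it into cliques and add $Z$ to every bag. ∎

The exponential factors are needed even for the smallest possible change. Our reduction starts from paths avoiding forbidden pairs (Gabow et al., 1976). It uses Bienstock's (1991) idea of forcing two paths to travel side by side, which Lévêque et al. (2009) carried out at degree three for undirected graphs. Here the forbidden pairs are enforced through descendants of colliders.

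We use the following consequence of the Exponential Time Hypothesis (ETH): 3-SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ (Impagliazzo et al., 2001).

**Theorem 4.4.** Deciding whether $\operatorname{Val}(G)=\operatorname{Val}(G')$ is coNP-complete. This holds even if the skeleton has maximum degree three and $G'$ arises by reversing the single edge at a leaf $z\notin\operatorname{rch}$. Under ETH, this case cannot be solved in time $2^{o(n)}$, and hence not in time $2^{o(w)}n^{O(1)}$ or $2^{o(|Z|)}n^{O(1)}$.

*Proof.* A set valid in only one graph certifies inequality, so the problem is in coNP. Let $\varphi$ be a 3-CNF formula with $m$ clauses.

*The base graph.* A *fork* consists of two nodes joined by two internally disjoint paths of length at least two, called its branches. Form an undirected graph $T$ by chaining forks with single edges, from a leaf $\alpha$ to a leaf $\omega$. Use one fork per variable, with one branch for each truth value. Use one fork per clause, with a second fork inserted into one branch, so that there is one way through for each literal.

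For each literal occurrence, insert a new node $f$ of degree two that lies only on its way through the clause. Insert a new node $e$ of degree two on the variable branch that makes this literal false. Call $(e,f)$ a *forbidden pair*. Then $T$ has size $O(m)$ and maximum degree three. The formula is satisfiable exactly when some $\alpha$–$\omega$ path contains no forbidden pair in full.

*The DAGs.* We double $T$ as follows.

- Replace each node $u$ of degree at most two by $u^1,u^2$. These two nodes form the *port* of each edge at $u$.
- Replace each node of degree three by an acyclically oriented hexagon. Its three pairs of opposite nodes are the ports of its three edges.
- For each edge of $T$, match the two nodes of one of its ports to the two nodes of the other. Give each matched pair a new common child, called a *connector*.
- For each forbidden pair $(e,f)$, add new nodes $s,s'$ with edges $e^1\to s\leftarrow e^2$, $s\to s'$ and $f^1\leftarrow s'\to f^2$.
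- Add $\alpha^1\to x$, $\alpha^2\to y$, $x\to y$ and $\omega^1\to c\leftarrow\omega^2$.

Finally add a leaf $z$, with $z\to c$ in $G$ and $c\to z$ in $G'$. Connectors are sinks, so both graphs are acyclic. They have $O(m)$ nodes and maximum degree three, and they differ by a one-node move.

In both graphs $\operatorname{forb}=\{x,y\}$, and reduction only deletes $x\to y$. The reversal changes no $x$–$y$ path and can only enlarge the descendant sets of colliders on such paths. So $\operatorname{Val}(G')\subseteq\operatorname{Val}(G)$. We show that the inclusion is strict exactly when $\varphi$ is satisfiable.

*Suppose $\varphi$ is satisfiable.* Let $\rho$ be an $\alpha$–$\omega$ path of $T$ containing no forbidden pair. It gives disjoint paths $P$ from $x$ and $Q$ from $y$ to $\{\omega^1,\omega^2\}$. In each hexagon on $\rho$, they use the two opposite edges joining the entry port to the exit port. Let $I$ consist of $z$ and the connectors on $P\cup Q$. Let $U$ consist of the other nodes of $P\cup Q$, except $x,y$.

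Joining $P$ and $Q$ through $c$ and skipping colliders gives an $x$–$y$ path of $M'(I)$ with interior $U$. So $(I,U)$ is an obstruction of $G'$.

No edge of $H$ joins $P$ to $Q$. A common child of a node of $P$ and a node of $Q$ is of one of three kinds, and none lies in $\operatorname{An}(I)$:

- the node $c$, which is a sink in $G$;
- an unused hexagon node with two parents, whose only child is an unused connector;
- the node $s$ of a pair with $e\in\rho$. Its proper descendants are $s',f^1,f^2$ and the connectors at $f$, and $f\notin\rho$.

Hence no edge of $M(I)$ joins $P$ to $Q$. By Lemma 2.3, $(I,U)$ is not an obstruction of $G$, and the families differ.

*Suppose $A$ is valid in $G$ and invalid in $G'$.* Some $x$–$y$ path is open given $A$ in $H'$ and blocked in $H$. Only $z$, $c$ and the sources $\omega^1,\omega^2$ have different descendants in the two graphs. So this path has $c$ as a collider, and its other colliders lie in $\operatorname{An}(A)$. Deleting $c$ leaves disjoint paths $P$ from $x$ and $Q$ from $y$. Below, "non-collider" refers to the whole path.

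Since $\omega^1,\omega^2$ are sources, every non-collider is an ancestor of $x$, of $y$, or of a collider other than $c$. It therefore lies in $\operatorname{An}(A)\setminus A$. In $M(A)-A$, the non-colliders on $P$ are connected to $x$ and those on $Q$ to $y$. Validity of $A$ in $G$ now gives:

> (∗) A non-collider on $P$ and a non-collider on $Q$ are non-adjacent and have no common child in $\operatorname{An}(A)$.

The paths begin by crossing the two connectors of the edge at $\alpha$. Suppose they have crossed the connectors of one edge of $T$ and arrived at the two nodes of a port, other than the port at $\omega$. Both port nodes are non-colliders. We claim that the paths next cross the connectors of one further edge of $T$.

At an unpaired node of degree two there is no other way on. At a paired node, one path might step to $s$ or $s'$. It cannot continue to the other port node, so it must use the edge $s\to s'$. The node it stepped to is then a non-collider adjacent to the other port node, contradicting (∗).

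In a hexagon, each path follows an arc of at least two nodes and leaves by a connector. The ends of both arcs are therefore non-colliders. By (∗), an unused node separates the arcs on each side. So the arcs are opposite edges, and their exit nodes form a port. This proves the claim.

A passage uses both copies of a node of degree two, or four nodes of a hexagon. So no node of $T$ is passed twice, and $P,Q$ trace an $\alpha$–$\omega$ path $\rho$ of $T$. Suppose $\rho$ contained a forbidden pair $(e,f)$. Then $f^1\in\operatorname{An}(A)$, and hence $s\in\operatorname{An}(A)$. But $s$ is a common child of $e^1,e^2$, which lie on different paths. This contradicts (∗), so $\varphi$ is satisfiable.

The lower bounds under ETH follow from $n=O(m)$ and $w,|Z|\le n$. ∎

These instances satisfy every hypothesis of Hu and van der Pas's proposition, except that one collider gains one descendant. So it is already coNP-complete to decide whether a single violation of their descendant condition is harmless.

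## 5 Discussion

Theorem 3.1 determines which changes of a causal DAG preserve its valid adjustment sets, and Section 4 determines the cost of recognizing them. A sampler over DAGs can carry over all validity indicators whenever the two graphs cover each other. On skeletons of small treewidth, or with few v-structure centres, Algorithm 1 finds every step at which this is possible.

The results are graphical. We have not evaluated running times empirically, and we make no claim about the mixing or consistency of any sampler. Our reduction does not preserve planarity, and we do not know whether one-node moves on planar skeletons can be decided in polynomial time.
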